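# Dynamical Distance Learning under Stochastic Dynamics: Sharp Guarantees and a Discount Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning for goal reaching depends on shaped rewards, and dynamical distance learning (DDL) obtains them by penalizing each state with the time the current policy needs to reach the goal from it. Hartikainen et al. (2020) proved that under deterministic dynamics this update never increases distances and has only optimal fixed points. In this paper, we determine the worst-case behavior of the same update under arbitrary stochastic dynamics. Suppose the goal can be reached from every state in at most $D$ expected steps. For every discount factor $\gamma$, we compute the worst long-run hitting time of DDL to within one time step. Without discounting it is $(1+o(1))D\ln^2D$. With discounting it is finite exactly when $D$ is below an explicit threshold, which behaves like $H/\ln H$ for large $H=1/(1-\gamma)$. The worst cases are cycles of two policies. Fixed points do better: they need at most $2D-1$ expected steps, and they are optimal up to the relative variance of the optimal hitting time. Finally, we show that under deterministic dynamics undiscounted DDL is exactly optimal after logarithmically many iterations.

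## 1 Introduction

A reward that only signals arrival at the goal gives a reinforcement learning agent little guidance, so it is common to penalize the distance to the goal at every step. Dynamical distance learning (Hartikainen et al., 2020) learns this distance from experience. It estimates the expected time $d^\pi$ that the current policy $\pi$ takes to reach the goal, and then trains a new policy $\pi'$ to minimize the cumulative value of $d^\pi$ along its trajectory. The method is justified by Theorem 1 of that paper: under deterministic dynamics $d^{\pi'}\le d^\pi$, and equality implies that $\pi$ follows shortest paths. The theorem gives no rate. It also does not cover stochastic dynamics, although the cumulative objective was introduced to handle risky transitions.

In this paper, we remove the assumption of determinism and find the best guarantee that holds without it. Monotone improvement is lost, and the policies need not converge. Nevertheless, if the discount factor is close enough to one, DDL forgets an arbitrarily poor initial policy and ends up within a factor of order $\ln^2D$ of the best worst-state hitting time $D$. If $D$ exceeds a critical value that depends on the discount, DDL can remain arbitrarily slow forever. Our upper and lower bounds differ by at most one time step, and the threshold is exact.

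We also strengthen the original theorem on its own terms. We bound the suboptimality of fixed points under any dynamics, by a factor that equals one in the deterministic case. For deterministic dynamics we give a convergence rate, which is exponentially better in the worst case than that of acting greedily on the distance.

## 2 Related Work

Our starting point is the analysis of Hartikainen et al. (2020, Appendix B). Their Appendix A observes that the cumulative objective weights late time steps more heavily, and our function $G$ in Appendix C expresses the same fact. We are not aware of an earlier guarantee for the DDL iteration under stochastic dynamics, or of a bound on its number of iterations. Other work learns different temporal distances, such as quasimetrics (Wang et al., 2023) and successor distances (Myers et al., 2024), or studies iterated goal-conditioned imitation, which can also be suboptimal (Eysenbach et al., 2022; Štrupl et al., 2025). Unlike those analyses, ours concerns an on-policy hitting time used as a running cost.

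The closest policy iteration scheme is the $\kappa$-greedy update of Efroni et al. (2018), which improves monotonically in discounted problems. With unit costs, its surrogate running cost is $1+(1-\kappa)d^\pi(s_{t+1})$, discounted by $\kappa$. For $\kappa=\gamma<1$, the DDL objective is equivalent to this one with the term $1$ deleted, so their argument does not apply. Bootstrapped reward shaping (Adamczyk et al., 2025) also feeds a value estimate back into the reward, but as a potential, which preserves optimal policies (Ng et al., 1999). Bounding the limit superior of a non-convergent policy sequence is familiar from approximate policy iteration (Bertsekas and Tsitsiklis, 1996), although here the oscillation occurs with no approximation error. One step of our proof uses the classical passage from a drift inequality to an exponential moment of a hitting time (Hajek, 1982).

## 3 Preliminaries

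We consider a Markov decision process with countably many states, finitely many actions at each state, and an absorbing goal $g$. Let $T$ be the first time at which $s_t=g$. Policies are stationary and may be randomized. We write $P_a$ and $P^\pi$ for the transition operators of an action and of a policy, and $\|\cdot\|$ for the supremum norm.

The dynamical distance of $\pi$ is $d^\pi(s)=\mathbb E^\pi_s[T]$. The optimal distance $d^*$ is attained by a policy $\pi^*$, and we assume $\|d^*\|\le D$ for a real number $D>1$. When $d^\pi$ is bounded, $P^\pi d^\pi=d^\pi-1$ away from the goal.

Fix $\gamma\in(0,1]$, and put $\beta=1-\gamma$ and $H=1/\beta\in(1,\infty]$. A *DDL update* of $\pi$ is any policy $\pi'$ that attains, from every state,
$$V(s)=\min_\sigma\ \mathbb E^\sigma_s\Big[\sum_{t<T}\gamma^t d^\pi(s_t)\Big].$$
A *DDL sequence* $\pi_0,\pi_1,\dots$ applies this update repeatedly, starting from any $\pi_0$ with bounded distance. This is the iteration analyzed by Hartikainen et al.: distances count steps, and $\gamma$ discounts the policy objective. Lemma 2 shows that all iterates have bounded distances. Conditioning on arrival at the goal, which is part of the original definition, therefore has no effect.

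We use one standard fact about nonnegative costs (Strauch, 1966; Puterman, 1994, Chapter 7). The optimal cost satisfies Bellman's equation, and a stationary policy is optimal if and only if it uses only minimizing actions. In terms of the *continuation cost* $U(s)=\min_aP_aV(s)$, this reads
$$V=d^\pi+\gamma U,\qquad U=P^{\pi'}V. \tag{1}$$
Both functions are bounded by $D\|d^\pi\|$ and vanish at $g$. For every policy $\sigma$,
$$U(s)\le P^\sigma V(s)\le\mathbb E_s^\sigma\Big[\sum_{t=1}^{T-1}\gamma^{t-1}d^\pi(s_t)\Big], \tag{2}$$
with equalities for $\sigma=\pi'$.

## 4 Policy Improvement with Dynamical Distances

In this section, we first describe the long-run behavior of DDL in general environments, then its fixed points, and then its speed under deterministic dynamics. The proofs are in the appendices.

### 4.1 Stochastic Dynamics

The difficulty is that the running cost describes the previous policy. Suppose that, throughout some region, $\pi$ takes a gamble that usually ends at the goal and occasionally causes a long wait. The states of that region are then cheap, and $\pi'$ may prefer to walk slowly through all of them instead of gambling. The walk makes them expensive, so the next policy gambles again.

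The following function measures the least continuation cost at which such a walk can last $m$ steps. For real $m>1$, let $\rho$ be the unique root in $(1,1+\gamma)$ of $\rho^{m-1}(\rho-\gamma)=1$, and set
$$\Psi(m)=\frac{\rho^{m-1}-1}{\rho-1}.$$
Define also
$$A=\frac{D-1}{1+\beta(D-1)},\qquad D_c(\gamma)=1+\frac{\gamma}{(1-\gamma)\big(\ln\frac1{1-\gamma}-\gamma\big)},\qquad D_c(1)=\infty .$$
By Lemma 1, the equation $\Psi(m)=Am$ has a unique solution $m_*$ if $D<D_c(\gamma)$. Otherwise it has none, and we set $m_*=\infty$.

**Theorem 1.** *For every $\gamma\in(0,1]$ and $D>1$, we have:*

1. *If $D<D_c(\gamma)$, every DDL sequence in every environment with $\|d^*\|\le D$ satisfies $\limsup_k\|d^{\pi_k}\|\le m_*$. More precisely, let $N_0=\max\{m_*,(1+\beta(D-1))\|d^{\pi_0}\|\}$. For every $m>m_*$, the number $r=Am/\Psi(m)$ is less than one, and*
$$\|d^{\pi_k}\|\le\max\{m,\ r^kN_0\}.$$
*For $\gamma=1$ we also have $\|d^{\pi_k}\|\le m_*(N_0/m_*)^{(3/4)^k}$.*

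2. *For every integer $m$ with $3\le m<m_*$, there is an environment with $2m+1$ states, at most three actions per state and $\|d^*\|\le D$, in which two policies are each the unique DDL update of the other. From one common start state, both need at least $m$ expected steps to reach the goal.*

Let $\mathcal W(D,\gamma)$ be the supremum of $\limsup_k\|d^{\pi_k}\|$ over all environments with $\|d^*\|\le D$ and all DDL sequences.

**Corollary 1.** *$\mathcal W(D,\gamma)$ is finite if and only if $D<D_c(\gamma)$. If $3<m_*<\infty$, then $m_*-1\le\mathcal W(D,\gamma)\le m_*$. If $D\to\infty$ and $(1-\gamma)D\ln D\to c<\infty$, then*
$$\mathcal W(D,\gamma)\sim\frac{D\ln^2D}{1-c}\quad\text{when }c<1,$$
*and $\mathcal W(D,\gamma)=\infty$ eventually when $c>1$.*

In particular, an effective horizon $H$ of order $D$ does not suffice for large $D$. For the common choice $\gamma=0.99$, the threshold is $D_c\approx28.4$.

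### 4.2 Fixed Points

The loss in Theorem 1 comes from oscillation. If the distances stop changing, which is the hypothesis of the original optimality statement, much more is true at every discount. Let
$$\nu=\sup_{s\ne g}\frac{\operatorname{Var}^{\pi^*}_s(T)}{d^*(s)^2}.$$

**Theorem 2.** *For any dynamics and any $\gamma\in(0,1]$, if a DDL update satisfies $d^{\pi'}=d^\pi$, then:*

1. *$d^\pi(s)\le(1+\nu)\,d^*(s)$ for every state $s$.*
2. *$\|d^\pi\|\le 2D-1$.*

*For $\gamma=1$ and every integer $D\ge2$, one environment attains both bounds.*

Deterministic dynamics give $\nu=0$, so Part 1 recovers the optimality of fixed points proved by Hartikainen et al. Only the hitting time of one optimal policy needs to be concentrated. All other actions may be arbitrarily noisy.

### 4.3 Deterministic Dynamics

Let $\lambda_0=\sup_{s\ne g}d^{\pi_0}(s)/d^*(s)$, and suppose that $\lambda_0>1$.

**Theorem 3.** *Under deterministic dynamics, we have:*

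1. *Every DDL sequence satisfies $d^{\pi_{k+1}}\le d^{\pi_k}$, and $\pi_k$ is optimal for all $k>\log_2(\lambda_0D)+D\log_2(1/\gamma)$. For $\gamma=1$, it suffices that $k\ge1$ and $k>\log_2\big((D+1)\ln\lambda_0\big)$.*
2. *For $\gamma=1$ and every $D=8^K$ with integer $K\ge1$, there is an instance with $\lambda_0\le2$ in which $\pi_K$ is not optimal. Thus more than $\frac13\log_2D$ iterations can be necessary.*

By contrast, acting greedily on $d^\pi$ can take $D/2$ iterations even when $\lambda_0<2$. Take a chain $2N\to\dots\to1\to g$, so that $D=2N$. Give each state above $N$ a private corridor that reaches the goal in $2N+1$ steps, and let $\pi_0$ use every corridor. Each greedy update corrects only the lowest remaining state. Hartikainen et al. left open why cumulative distances outperform greedy ones in deterministic environments, and this separation offers one possible reason.

## 5 Conclusion

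We extended the policy improvement theorem for DDL to stochastic dynamics, obtaining its worst-case long-run performance to within one step and the exact range of discounts for which that performance is finite. We also bounded its fixed points and its deterministic iteration count. The analysis has limitations. Like the original theorem, it assumes exact distance evaluation and exact policy optimization. It requires bounded expected hitting times, which excludes dead ends, and Theorem 1 compares worst start states rather than each state separately. The deterministic iteration bound is shown to be tight only in its order of growth in $D$ at $\gamma=1$.

## References

- J. Adamczyk, V. Makarenko, S. Tiomkin, R. Kulkarni. Bootstrapped reward shaping. arXiv:2501.00989, 2025.
- D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. Beyond the one-step greedy approach in reinforcement learning. ICML, 2018.
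- B. Eysenbach et al. Imitating past successes can be very suboptimal. arXiv:2206.03378, 2022.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.
- K. Hartikainen, X. Geng, T. Haarnoja, S. Levine. Dynamical distance learning for semi-supervised and unsupervised skill discovery. ICLR, 2020. arXiv:1907.08225.
- V. Myers et al. Learning temporal distances: contrastive successor features can provide a metric structure for decision-making. arXiv:2406.17098, 2024.
- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- R. Strauch. Negative dynamic programming. *Annals of Mathematical Statistics*, 1966.
- M. Štrupl et al. On the convergence and stability of upside-down reinforcement learning, goal-conditioned supervised learning, and online decision transformers. arXiv:2502.05672, 2025.
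- T. Wang et al. Optimal goal-reaching reinforcement learning via quasimetric learning. arXiv:2304.01203, 2023.

# Appendices

## A A Single Policy Improvement Step

In this appendix we bound the hitting time of $\pi'$ in terms of its continuation cost. Given $m>1$ and the corresponding root $\rho$, put
$$L=\rho^{m-1},\qquad C=\Psi(m)=\frac{L-1}{\rho-1},\qquad R=\frac{\gamma}{\rho-1}>1.$$
The equation for $\rho$ gives
$$\rho=\gamma+\frac1L,\qquad C=L(R-1),\qquad 1+\frac{\gamma C}{R}=L. \tag{3}$$

**Lemma 1.** *The function $\Psi(m)/m$ is continuous and strictly increasing on $(1,\infty)$, with limits $0$ and $(H-1)/\ln H$ (read as $\infty$ when $\gamma=1$). The inequality $A<(H-1)/\ln H$ is equivalent to $D<D_c(\gamma)$. For $\gamma=1$, the function $\Psi(m)/m^{4/3}$ is nondecreasing.*

*Proof.* We use $L\in(1,H)$ as the parameter. Since $\rho^m=1+\gamma L$,
$$m=\frac{\ln(1+\gamma L)}{\ln(\gamma+1/L)},\qquad \frac{\Psi(m)}m=\frac{L-1}{\ln(1+\gamma L)}\cdot\frac{\ln\rho}{\rho-1}. \tag{4}$$
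The first formula is an increasing bijection from $(1,H)$ onto $(1,\infty)$. In the second, the first factor is the product of the increasing functions $1-1/L$ and $L/\ln(1+\gamma L)$. The second factor increases to $1$ as $\rho$ decreases to $1$. The limits follow, using $1+\gamma H=H$.

For $\gamma<1$, the inequality $A<(H-1)/\ln H$ says that $\frac1{D-1}+\beta>\frac\beta\gamma\ln\frac1\beta$. This rearranges to $D<D_c(\gamma)$.

For $\gamma=1$ we have $\Psi=L(L-1)$, and
$$\frac{d\ln\Psi}{d\ln L}=2+\frac1{L-1},\qquad \frac{d\ln m}{d\ln L}=\frac{L}{(1+L)\ln(1+L)}+\frac1{(1+L)\ln(1+1/L)}.$$
The last summand is at most $1$. The summand before it is decreasing, and it is below $3/4$ at $L=1$ and below $1/2$ at $L=4$. The ratio of the two derivatives is therefore at least $(7/3)/(7/4)=4/3$ for $L\le4$, and at least $2/(3/2)=4/3$ for $L\ge4$. ∎

In particular, $\Psi$ is an increasing bijection from $(1,\infty)$ onto $(0,\infty)$. The hypothesis of the next lemma thus always holds for some $m$.

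**Lemma 2.** *Let $d=d^\pi$ be bounded, let $\pi'$ be a DDL update of $\pi$, and suppose that $U\le C=\Psi(m)$ everywhere. Then for $s\ne g$,*
$$\mathbb E^{\pi'}_s\big[\rho^{T-1}\big]\le1+(\rho-1)U(s),\qquad d^{\pi'}(s)\le m-\beta\,\big(C-U(s)\big).$$

*Proof.* We first show that $U\le(C/R)d$. Let $\Delta=(U-(C/R)d)^+$. By (1) and (3), $V\le Ld+\gamma\Delta$. Hence for $s\neq g$,
$$U(s)\le P^\pi V(s)\le L\,(d(s)-1)+\gamma P^\pi\Delta(s). \tag{5}$$
If $\Delta(s)>0$, then $U(s)\le C$ forces $d(s)<R$, and so
$$L(d(s)-1)\le L(1-1/R)\,d(s)=(C/R)\,d(s).$$
It follows that $\Delta\le P^\pi\Delta$ at every state. Since $\Delta$ is bounded and vanishes at $g$, iteration gives $\Delta(s)\le\|\Delta\|\Pr^\pi_s(T>t)$ for all $t$. Thus $\Delta=0$.

Now (5) gives $d\ge1+U/L$ away from the goal. There, by (1) and (3),
$$V\ge1+\rho\,U=1+\rho\,P^{\pi'}V. \tag{6}$$
Set $Z=1+(\rho-1)V$. Then $Z\ge1$ everywhere, and (6) says that $Z\ge\rho P^{\pi'}Z$ away from the goal. So $\rho^{t\wedge T}Z(s_{t\wedge T})$ is a supermartingale under $\pi'$. Monotone convergence gives $\mathbb E^{\pi'}_s[\rho^T]\le Z(s)$ for all $s$. Applying this after the first transition yields
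$$\mathbb E^{\pi'}_s[\rho^{T-1}]\le P^{\pi'}Z(s)=1+(\rho-1)U(s)=L-(\rho-1)(C-U(s)).$$
By Jensen's inequality and the tangent bound for the logarithm at $L$,
$$d^{\pi'}(s)-1\le\frac{\ln L}{\ln\rho}-\frac{\rho-1}{\ln\rho}\cdot\frac{C-U(s)}L .$$
To finish, note that $\ln L/\ln\rho=m-1$, that $\rho-1\ge\ln\rho$, and that $1/L\ge\beta$. ∎

## B Long-Run Behavior under Stochastic Dynamics

In this appendix we prove Theorem 1 and Corollary 1.

*Proof of Theorem 1.*

**Part 1.** For $s\ne g$, define
$$h(s)=d^*(s)-1,\qquad w(s)=\frac{1+\beta h(s)}{1+\beta(D-1)}\le1 .$$
We claim that if $N\ge m_*$ and $d^\pi\le Nw$ away from the goal, then
$$d^{\pi'}\le mw\quad\text{for}\quad m=\Psi^{-1}(AN)\in[m_*,N]. \tag{7}$$
The range of $m$ follows from $\Psi(m_*)=Am_*\le AN\le\Psi(N)$.

Set $h(g)=0$. Because $\beta+\gamma=1$, for $s\ne g$ we have
$$h(s)=P^{\pi^*}d^*(s)=\mathbb E_s^{\pi^*}\big[\mathbf 1\{s_1\ne g\}\big(1+\beta h(s_1)+\gamma h(s_1)\big)\big].$$
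We iterate this identity. The remainder vanishes because $h$ is bounded and $T$ is almost surely finite, so
$$h(s)=\mathbb E^{\pi^*}_s\sum_{t=1}^{T-1}\gamma^{t-1}\big(1+\beta h(s_t)\big).$$
Therefore (2), with $\sigma=\pi^*$, gives
$$U(s)\le\frac{Nh(s)}{1+\beta(D-1)}=C\,\frac{h(s)}{D-1}\le C,\qquad\text{where }C=AN=\Psi(m).$$
Lemma 2 and $C\ge Am$ now yield
$$d^{\pi'}(s)\le m-\beta Am\Big(1-\frac{h(s)}{D-1}\Big)=m\,w(s),$$
which proves (7).

By the choice of $N_0$, we have $d^{\pi_0}\le N_0w$. Define $N_{k+1}=\Psi^{-1}(AN_k)$. By (7), $\|d^{\pi_k}\|\le N_k$, and $N_k$ is nonincreasing and at least $m_*$.

Fix $m>m_*$. Lemma 1 gives $r<1$. If $N_{k+1}\ge m$, it also gives
$$AN_k=\Psi(N_{k+1})\ge N_{k+1}\Psi(m)/m,$$
that is, $N_{k+1}\le rN_k$. Hence $N_k\le\max\{m,r^kN_0\}$, and the bound on the limit superior follows. For $\gamma=1$, the last statement of Lemma 1 gives
$$(N_{k+1}/m_*)^{4/3}\le\Psi(N_{k+1})/\Psi(m_*)=N_k/m_*,$$
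which proves the remaining bound.

**Part 2.** Let $n=m-1\ge2$, and take $\rho,L,C,R$ as in Appendix A. By Lemma 1, $m<m_*$ means that $C<Am$. Since $A=\theta/(1-\gamma\theta)$ for $\theta=1-1/D$, this is equivalent to
$$C<(1-1/D)(m+\gamma C). \tag{8}$$
Put $v_i=1+\rho+\dots+\rho^{i-1}$, so that $v_0=0$, $v_i=1+\rho v_{i-1}$ and $v_n=C$.

*The environment.* The states are the goal $g$, a start state $y$, a waiting state $z$, and two chains $x^b_1,\dots,x^b_n$ for $b\in\{0,1\}$. The actions below depend on parameters $\eta\in[0,1)$ and $q_2,\dots,q_n\in(0,RL)$. In each case, all remaining probability goes to $g$.

| State | Action | Transition |
|---|---|---|
| any state but $g$ | exit | to $y$ with probability $1-1/D$ |
| $y$ | enter $b$ | to $x^b_n$ |
| $z$ | wait | to $z$ with probability $1-1/R$ |
| $x^b_i$, $i\ge2$ | step | to $x^b_{i-1}$ |
| $x^b_i$, $i\ge2$ | gamble | to $z$ with probability $q_i/(RL)$ |
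| $x^b_1$ | step | to $x^b_2$ with probability $\eta$ |

Always exiting takes $D$ expected steps, so $\|d^*\|\le D$.

Let $\sigma^b$ be the policy that enters chain $b$, steps along chain $b$, and waits at $z$. On chain $1-b$ it gambles, except at $x^{1-b}_1$, where it steps. Then $d^{\sigma^b}(y)\ge m$ for both values of $b$. By symmetry, it suffices to choose the parameters so that $\sigma^1$ is the unique update of $\sigma^0$.

Write $d=d^{\sigma^0}$, and let $J$ be the discounted cost of $\sigma^1$ under the running cost $d$. We will arrange that, at every state other than $g$, the action of $\sigma^1$ is the unique minimizer of $P_aJ$. For all parameter values, $d(z)=R$ and $J(z)=R+\gamma C=RL$, by (3). So waiting has $P_aJ=C$, and gambling at $x_i^b$ has $P_aJ=q_i$.

*The unperturbed parameters.* First take $\eta=0$ and $q_i=v_{i-1}$, which lies in $(0,RL)$ because $C<RL$. Then
$$d(x^0_i)=i,\qquad d(x^1_i)=1+v_{i-1}/L,\qquad d(y)=m.$$
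Using $\rho=\gamma+1/L$ and induction on $i$,
$$J(x_i^1)=v_i,\qquad J(x_i^0)=i+\gamma v_{i-1},\qquad J(y)=m+\gamma C.$$
For $i\ge2$, the sum $v_{i-1}$ has $i-1$ terms, each less than $L$. Hence
$$J(x_i^0)-J(x_i^1)=i-1-v_{i-1}/L>0\qquad(i\ge2). \tag{9}$$
The action of $\sigma^1$ has $P_aJ\le C$ at every state, so by (8) exiting is strictly worse everywhere. By (9), entering chain $0$ is strictly worse than entering chain $1$. Also by (9), stepping is strictly worse than gambling at $x^0_i$ for $i\ge3$. The only comparisons left are between stepping and gambling at $x_2^0$ and at $x^1_2,\dots,x^1_n$, and these are ties.

*Breaking the ties.* For any parameters,
$$J(x^b_1)=1+\eta\mu_b,\qquad\text{where }\mu_b=d(x_2^b)+\gamma J(x^b_2).$$
At the unperturbed parameters, $\mu_1<\mu_0$ by (9) and $L>1$. Fix a number $\mu$ strictly between these two values. For small $\eta>0$, set
$$q_2=1+\eta\mu,\qquad q_i=J(x^1_{i-1})+\eta\quad(3\le i\le n).$$
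This recursion is well defined, because $J(x^1_{i-1})$ depends only on $\eta,q_2,\dots,q_{i-1}$.

As $\eta\to0$, the parameters and the functions $d$ and $J$ converge to their unperturbed values. For small $\eta$, the strict inequalities above therefore persist. In addition,
$$J(x^1_1)<q_2<J(x^0_1),\qquad J(x^1_{i-1})<q_i\quad(i\ge3).$$
Every tie is now resolved strictly in favor of $\sigma^1$.

So $J$ is the cost of a policy and is a bounded solution of Bellman's equation. Iterating that equation along any other policy shows that $J=V$. For $\gamma=1$ this uses that running costs are at least one, so that a policy of finite cost reaches $g$ almost surely. Hence $\sigma^1$ is the unique update of $\sigma^0$. ∎

This example also violates monotone improvement, since $d^{\sigma^1}(x^1_n)\ge n>d^{\sigma^0}(x^1_n)$ for small $\eta$.

*Proof of Corollary 1.* The first two statements follow directly from Theorem 1.

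Suppose that $\beta D\ln D\to c<\infty$. Then $\gamma\to1$ and $A\sim D$. If $c>1$, then $(H-1)/\ln H\sim D/c$, so eventually $D\ge D_c(\gamma)$. If $c<1$, then eventually $H\ge(1+\delta)D\ln D$ for some fixed $\delta>0$. Since $(H-1)/\ln H$ is increasing in $H$, it eventually exceeds $A$, and $m_*$ is finite.

In the latter case, evaluate (4) at $m_*$, where $\Psi(m_*)/m_*=A$. The factor $\ln\rho/(\rho-1)$ is at most one, so $L\to\infty$ and $\rho\to1$. Consequently $L/\ln L\sim D$, which gives $L\sim D\ln D$ and $\beta L\to c$. Finally, $\rho-1=(1-\beta L)/L$, and so
$$m_*=\frac{\ln(1+\gamma L)}{\ln\rho}\sim\frac{L\ln L}{1-c}\sim\frac{D\ln^2D}{1-c}.\qquad∎$$

## C Near-Optimality of Fixed Points

In this appendix we prove Theorem 2. For real $x>0$, define
$$[x]=\frac{1-\gamma^x}{\beta},\qquad G(x)=\frac{x-[x]}\beta,$$
with $[x]=x$ and $G(x)=x(x-1)/2$ when $\gamma=1$. The function $G$ is convex, and for integers $n\ge1$,
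$$G(n)=\sum_{t=1}^{n-1}\gamma^{t-1}(n-t)=\sum_{j=1}^{n-1}[j].$$
By the Markov property, every policy $\sigma$ with bounded distance satisfies
$$\mathbb E_s^\sigma\sum_{t=1}^{T-1}\gamma^{t-1}d^\sigma(s_t)=\mathbb E^\sigma_s[G(T)]\qquad(s\neq g). \tag{10}$$

*Proof of Theorem 2.* Write $d=d^\pi=d^{\pi'}$. By (2) with $\sigma=\pi'$, by (10) and by Jensen's inequality,
$$U(s)\ge G(d(s))\qquad(s\ne g). \tag{11}$$

**Part 1.** The function $F(x)=G(x)/x$ is strictly increasing and concave. For $\gamma=1$ it is linear. For $\gamma<1$, note that $F(x)=(1-[x]/x)/\beta$ and that $[x]/x$ is a positive multiple of $\int_0^1\gamma^{xu}\,du$.

Let $\lambda=\sup_{s\ne g}d(s)/d^*(s)$, which is finite. Combine (11), (2) with $\sigma=\pi^*$, and (10). Then apply Jensen's inequality under the size-biased law of $T$, whose mean is $\mathbb E^{\pi^*}_s[T^2]/d^*(s)\le(1+\nu)d^*(s)$. This gives
$$d(s)F(d(s))\le\lambda\,\mathbb E^{\pi^*}_s[TF(T)]\le\lambda\,d^*(s)\,F\big((1+\nu)d^*(s)\big).$$
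Choose a sequence of states along which $d/d^*\to\lambda$ and $d^*$ converges to some $x\in[1,D]$. In the limit, $F(\lambda x)\le F((1+\nu)x)$. Therefore $\lambda\le1+\nu$.

**Part 2.** Let $M=\|d\|$. By (1) and (11), away from the goal,
$$V-P^{\pi^*}V\le V-U=d-\beta U\le d-\beta G(d)=[d]\le[M].$$
Summing along a trajectory of $\pi^*$ gives $V\le[M]\,d^*$. Hence
$$G(d(s))\le U(s)\le P^{\pi^*}V(s)\le[M](D-1),$$
and so $G(M)\le[M](D-1)$.

It remains to show that $G(M)/[M]\ge(M-1)/2$. This is an equality for $\gamma=1$. For $\gamma<1$,
$$\frac{x}{[x]}=\frac{\beta x}2+\frac{\beta x}2\coth\Big(\frac x2\ln\frac1\gamma\Big).$$
The last term is increasing in $x$, and the left side equals $1$ at $x=1$. Thus $M/[M]\ge1+\beta(M-1)/2$, which is the required inequality.

**Sharpness.** Let $\gamma=1$, and take states $1,\dots,2D-1$ with goal $0$. At state $i$, the agent can step to $i-1$, or it can wait. Waiting reaches the goal with probability $1/D$ and otherwise stays at $i$. Then $d^*(i)=\min\{i,D\}$.

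The policy that always steps has distance $i$ and cumulative cost $i(i+1)/2$. It is its own update, because
$$\frac{i(i-1)}2\le\Big(1-\frac1D\Big)\frac{i(i+1)}2\qquad\text{for }i\le2D-1.$$
Let $\pi^*$ wait exactly when $i>D$. Then $\nu=1-1/D$, and both bounds are equalities at $i=2D-1$. ∎

## D Convergence Rate under Deterministic Dynamics

*Proof of Theorem 3.*

**Part 1.** Write $d=d^\pi$, and consider any trajectory of an update $\pi'$. It uses only minimizing actions, so by (6) the value $V$ drops by at least one per step. The trajectory is therefore finite, say $s_0,\dots,s_n=g$. We show by induction on $n$ that
$$d(s_0)\ge n,\qquad U(s_0)\ge G(n). \tag{12}$$
The case $n=1$ is immediate. For $n\ge2$, the induction hypothesis gives $d(s_t)\ge n-t$ for $t\ge1$, so
$$U(s_0)=\sum_{t=1}^{n-1}\gamma^{t-1}d(s_t)\ge G(n).$$
Since $P^\pi d=d-1$, every state other than $g$ has an action that lowers $d$ by at least one. Following such actions gives
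$$U(s_0)\le\sum_{t\ge1}\gamma^{t-1}(d(s_0)-t)^+.$$
If $d(s_0)<n$, the right side is less than $G(n)$, a contradiction. This proves (12), and with it the monotonicity statement of Hartikainen et al., now also for randomized $\pi$.

For the rate, let $\omega_j=\sum_{i=1}^j\gamma^{-i}=\gamma^{-j}[j]$. Suppose that $d(s)\le d^*(s)+\varepsilon\,\omega_{d^*(s)}$ for all $s$, and put $x=d^*(s_0)$. Since $\omega_{j+1}-\omega_j=\gamma^{-j-1}$, we have
$$\sum_{j<x}\gamma^{-j-1}\omega_j=\sum_{j<x}(\omega_{j+1}-\omega_j)\,\omega_j\le\omega_x^2/2.$$
Comparing with a shortest path in (2) gives
$$G(n)\le U(s_0)\le\sum_{j=1}^{x-1}\gamma^{x-j-1}(j+\varepsilon\omega_j)\le G(x)+\frac\varepsilon2\,[x]\,\omega_x .$$
On the other hand, $n\ge x$ and $G(n)-G(x)\ge(n-x)[x]$. Hence $n\le x+\frac\varepsilon2\omega_x$, so each update halves $\varepsilon$.

Since $j\le\omega_j\le j\gamma^{-j}$, we can start with $\varepsilon=\lambda_0$. For $k\ge1$, every trajectory of $\pi_k$ then exceeds the shortest length by at most $2^{-k}\lambda_0D\gamma^{-D}$. The excess is an integer, so it is zero once this quantity is below one.

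For $\gamma=1$, suppose that $d\le\lambda d^*$. The same comparison gives $n(n-1)\le\lambda x(x-1)$. If $x=1$, then $n=1$. Otherwise $(n-1)/(x-1)\ge n/x$, so $n\le\sqrt\lambda\,x$. Trajectories of $\pi_k$ therefore have length at most $\lambda_0^{2^{-k}}x$. If $2^k>(D+1)\ln\lambda_0$, then $\lambda_0^{2^{-k}}<1+1/D$, and this length is less than $x+1$.

**Part 2.** Take a chain $D\to D-1\to\dots\to1\to g$. For $0\le j\le K$, let $x_j=2^j4^K$ and $e_j=4^{K-j}$. At state $x_j$, add an action that enters a private corridor without choices and reaches the goal in $x_j+e_j$ steps in total. Then $\|d^*\|=D$. Let $\pi_0$ use every corridor, so that $\lambda_0\le2$.

We show by induction that $\pi_k$ uses the corridor at $x_j$ for every $j\ge k$. Assume this for $k$, and let $j\ge k+1$. Under the running cost $d^{\pi_k}$, the corridor at $x_j$ has continuation cost
$$G(x_j+e_j)<G(x_j)+2e_jx_j.$$
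The other action passes through the $x_j/2$ states $x_j-1,\dots,x_{j-1}$. At each of them, $d^{\pi_k}$ exceeds $d^*$ by $e_{j-1}=4e_j$. Moreover, $d^{\pi_k}\ge d^*$ everywhere, and $d^*$ falls by at most one per step. The continuation cost of this action is therefore at least $G(x_j)+2e_jx_j$. So $\pi_{k+1}$ keeps the corridor. In particular, $\pi_K$ uses the corridor at $x_K$ and is not optimal. ∎
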